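# The Resubstitution Error Estimate for Prototype Rules in Non-Euclidean Norms

Claude

*Autonomous unpublished manuscript*

We determine the worst-case order of the expected deviation of the resubstitution estimate from the probability of error for nearest-neighbor rules with $k\ge2$ freely placed prototypes in $\mathbb R^m$, $m\ge3$. The squared norm is assumed strongly convex with a Lipschitz gradient, and the $n$ observations have a bounded density on the unit cube. For $k\le n^{1/(m-1)}$, the order is $kn^{-1/(m-1)}$ if $m\ge4$ and $kn^{-1/2}\log^{3/4}(en/k^2)$ if $m=3$. It is attained under the uniform distribution by a single norm, which can be arbitrarily close to the Euclidean norm. If either assumption is dropped, there are examples in which two prototypes almost surely fit every two-class sample.

## 1. Introduction

Let $(X,\theta),(X_1,\theta_1),\dots,(X_n,\theta_n)$ be independent and identically distributed in $\mathbb R^m\times\{1,\dots,M\}$, where $M\ge2$. A rule $g:\mathbb R^m\to\{1,\dots,M\}$ has probability of error and resubstitution estimate

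$$L(g)=P\{g(X)\ne\theta\},\qquad \hat L(g)=n^{-1}\sum_{l=1}^n I_{\{g(X_l)\ne\theta_l\}}.$$

When $g$ is chosen from the data, we call these quantities $L_n$ and $\hat L_n$.

Fix a norm $\|\cdot\|$. A *$k$-prototype rule* is given by at most $k$ points $Y_j\in\mathbb R^m$ with states $\xi_j$. It assigns to $x$ the state of the first prototype that minimizes $\|x-Y_j\|$. Put

$$\Delta_{n,k}=\sup\{|L(g)-\hat L(g)|:\ g\text{ is a $k$-prototype rule}\}.$$

Devroye and Wagner [1, Theorem 2] bounded $|L_n-\hat L_n|$ for every distribution and every way of choosing the prototypes. Their bound tends to zero when $k^3\log n/n\to0$. The rule makes sense in any norm, but their proof needs Euclidean geometry, since it treats cells as intersections of halfspaces. We ask how much of the result extends to other norms, and obtain

(i) an upper bound under a curvature condition on the norm and a density condition on $X$,

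(ii) a matching lower bound for all $n\ge1$, $k\ge2$ and $m\ge3$, and

(iii) examples showing that neither condition can be omitted.

The Euclidean bounds have been refined in [2–4]. For $M=2$, Anthony [4] shows that the VC dimension is $O(mk\log k)$ and, using [5], that this is sharp for $m\ge4$ and $k\ge3$. Thus $E\Delta_{n,k}=O(\sqrt{mk\log k/n})$ in the Euclidean case. Compression bounds hold in any metric [6], but they require prototypes selected from the data.

The closest negative result that we know is due to Naszódi and Taschuk [7]. They construct a convex body in $\mathbb R^3$ whose translates have infinite VC dimension, and show that this is impossible in the plane. Their example concerns translates of one body on a specially arranged point set, and gives no rates for prototype rules. We borrow its idea of storing different patterns in different parts of a convex surface.

The probabilistic rates that we use are classical ones for upper layers [8–11], and the counting of Voronoi partitions by sign patterns follows [4, 12]. What is new is the geometric reduction, in both directions, between prototype rules in $\mathbb R^m$ and upper layers in $\mathbb R^{m-1}$.

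## 2. Main Results

Write $|\cdot|$ for the Euclidean norm. For $\Lambda>1$, let $\mathcal N(\Lambda)$ be the class of norms for which $F=\frac12\|\cdot\|^2$ is differentiable and, for all $x,x'$,

$$|\nabla F(x)-\nabla F(x')|\le\Lambda|x-x'|,\qquad \langle\nabla F(x)-\nabla F(x'),x-x'\rangle\ge\Lambda^{-1}|x-x'|^2. \tag{1}$$

When $\Lambda$ is near $1$, such a norm is close to the Euclidean norm in its curvature as well as its values. For $m\ge3$, $n\ge1$ and $k\ge2$, define

$$r_{n,k}=\begin{cases}kn^{-1/2}\log^{3/4}(en/k^2),& m=3,\ k^2\le n,\\ kn^{-1/(m-1)},& m\ge4,\ k^{m-1}\le n,\\ 1,& k^{m-1}>n.\end{cases}$$

**Theorem 1.** *Let $m\ge3$, let the norm belong to $\mathcal N(\Lambda)$, and let $X$ have a density that is bounded by $B$ and vanishes outside $[0,1]^m$. There is a constant $C=C(m,\Lambda,B,M)$ such that, for all $n\ge1$, $k\ge2$ and $\epsilon>0$,*

$$E\Delta_{n,k}\le Cr_{n,k},\qquad P\{\Delta_{n,k}\ge Cr_{n,k}+\epsilon\}\le e^{-2n\epsilon^2}.$$

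Condition (1) makes the boundary between two prototypes a Lipschitz surface. This alone would lead to the exponent $1/m$. The homogeneity of the norm removes one dimension, and the next theorem shows that nothing more can be gained.

**Theorem 2.** *For every $m\ge3$ and $\Lambda>1$, there are a norm in $\mathcal N(\Lambda)$ and a constant $c=c(m,\Lambda)>0$ such that the following hold for all $n\ge1$ and $k\ge2$, with $X$ uniform on $[0,1]^m$.*

*(a) If $\theta$ is uniform on $\{1,2\}$ and independent of $X$, then every procedure that minimizes $\hat L$ over the $k$-prototype rules satisfies*

$$E(L_n-\hat L_n)\ge c\,r_{n,k}.$$

*(b) For every discrimination procedure, whether or not it uses prototypes, there is a $k$-prototype rule $g$ such that, when $\theta=g(X)$,*

$$EL_n\ge c\min\{1,kn^{-1/(m-1)}\}.$$

Thus, under the assumptions of Theorem 1, the condition $k_n=o(n^{1/(m-1)})$ is necessary and sufficient for $E\Delta_{n,k_n}\to0$ to hold for all norms and distributions. The growth condition of [1] remains sufficient for $m=3,4$. It fails to be sufficient for every $m\ge5$, as $k_n=\lceil n^{1/4}\rceil$ shows. Even for two prototypes, the Euclidean rate $n^{-1/2}$ is lost. Part (b) shows that the polynomial loss also affects learning from noise-free data by any method.

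The norm of Theorem 2 cannot be very smooth, and no such norm exists in the plane. Under the other assumptions of Theorem 1, if $m=2$ or if $F$ is $C^3$ away from the origin, then

$$E\Delta_{n,k}\le C'\sqrt{k\log n/n},\qquad 2\le k\le n, \tag{2}$$

where $C'$ may also depend on the norm.

Smoothness does not, however, improve Theorem 1 uniformly over the class. Averaging the function $F$ of Theorem 2 against smooth probability densities on rotations near the identity gives $C^\infty$ norms in $\mathcal N(\Lambda)$ that converge to the original norm. The rules constructed in the proof have no ties at the observations. By Fatou's lemma, for each $n$ and $k$ one of these smooth norms satisfies (a) with $c/2$ in place of $c$.

We next drop the curvature condition. The norms on $\mathbb R^m$ form a complete metric space under the distance $\sup_{x\ne0}|\log(\|x\|/\|x\|')|$.

**Theorem 3.** *Let $m\ge3$. Every norm in a dense $G_\delta$ set has the following property. For all $n$ and $M$, all distinct $x_1,\dots,x_n\in\mathbb R^m$ and all $j_1,\dots,j_n\in\{1,\dots,M\}$, there are $Y_1,\dots,Y_M$ such that $Y_{j_l}$ is the unique nearest prototype to $x_l$ for each $l$.*

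So in a typical norm, in the sense of Baire, every partition of every finite set is a Voronoi partition. If $X$ has no atoms, one prototype per class almost surely achieves $\hat L_n=0$. Yet $L_n=1-1/M$ when $\theta$ is uniform and independent of $X$. The prototypes in the proofs of Theorems 2 and 3 lie far from the data, which the formulation in [1] permits.

Finally, the density condition cannot be dropped, even for a smooth norm in the plane. Let $m\ge2$, write $x=(y,z)\in\mathbb R^{m-1}\times\mathbb R$, and put

$$F(y,z)=\tfrac12(|y|^2+z^2)+\delta z^2e^{-|y|^2/z^2}\sin(y_1/z),$$

where the last term is zero for $z=0$. That term is even, homogeneous of degree two and $C^\infty$ away from the origin, so its second derivatives are bounded. Given $\Lambda>1$, the function $\sqrt{2F}$ is therefore a norm in $\mathcal N(\Lambda)$ for small $\delta>0$.

A point $(y,0)$ is closer to $(0,h)$ than to $(0,-h)$ exactly when $\sin(y_1/h)>0$. This is the familiar one-parameter class of infinite VC dimension [13]. Let $X$ be uniform on a unit segment of the first axis. The first coordinates of the observations are almost surely linearly independent over the rationals, so by Kronecker's theorem some $h>0$ produces any prescribed signs. If $\theta$ is an independent fair coin, two prototypes then give $\hat L_n=0$ and $L_n=1/2$ for every $n$.

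## 3. Appendix

Put $d=m-1$. The letters $c,C$ denote positive constants that depend only on the parameters allowed in the statement being proved. The $\sigma_l$ are independent fair signs. Each supremum below is over a Borel-parametrized family or is determined by finitely many Borel conditions on the sample, so it is measurable after completion.

We use the standard symmetrization, contraction, Bernstein and bounded-difference inequalities [14], together with the following three results. A set $U\subset[0,1)^d$ is an *upper layer* if $y\in U$, $y'\in[0,1)^d$ and $y'\ge y$ coordinatewise imply $y'\in U$.

**Up-right matching** [9–11]. Let $Z_1,\dots,Z_N$ be independent and uniform on $[0,1)^2$. Put $\psi(N)=E\max_U\sum_l\sigma_lI_U(Z_l)$, with the maximum over upper layers. For $N\ge1$,

$$c\,\omega(N)\le\psi(N)\le C\omega(N),\qquad \omega(t)=\sqrt t\,(2+\log t)^{3/4}. \tag{3}$$

By Hall's theorem, the maximum is the number of plus points left over by a maximum up-right matching to minus points, which is the form in which (3) is usually stated. Note that $\omega(t)$ increases and $\omega(t)/t$ decreases on $[1,\infty)$.

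**Sign patterns** [15, 16]. A list of $p\ge1$ real polynomials of degree at most four in $\ell$ variables has at most $(C_0p)^\ell$ sign vectors in $\{-1,0,1\}^p$, where $C_0$ is absolute.

**Whitney extension** [17, Chapter VI]. Let $A\subset\mathbb R^d$ be closed. Suppose that $\alpha:A\to\mathbb R$ and $V:A\to\mathbb R^d$ are bounded by $b$ and satisfy

$$|V(y)-V(y')|\le b|y-y'|,\qquad |\alpha(y')-\alpha(y)-\langle V(y),y'-y\rangle|\le b|y-y'|^2.$$

Then $\alpha$ extends to a $C^1$ function on $\mathbb R^d$ whose gradient equals $V$ on $A$ and is $C_db$-Lipschitz.

Divide $[0,1)^d$ into $q^d$ equal half-open cubes. The *$q$-pattern* of an upper layer $U$ records which cubes lie in $U$, which miss $U$, and which are *mixed*.

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be independent, with a common density on $[0,1)^d$ bounded by $B'$. For a family $\mathcal U$ of upper layers, put $\mathcal R(\mathcal U)=E\sup_{U\in\mathcal U}\sum_l\sigma_lI_U(Z_l)$. The following hold with $C=C(d,B')$.*

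*(a) If $d\ge3$ and $\mathcal U$ contains all upper layers, then $\mathcal R(\mathcal U)\le Cn^{1-1/d}$.*

*(b) If $d=2$, $k^2\le n$, $q=k\lceil\sqrt{B'}\rceil$, and $\mathcal U$ consists of the upper layers with a given $q$-pattern, then $\mathcal R(\mathcal U)\le Ck\,\omega(n/k^2)$.*

*Proof.* Each chain of cubes in the direction $(1,\dots,1)$ contains at most one mixed cube, so there are at most $dq^{d-1}$ mixed cubes. In each two-dimensional slice, a pattern is described by two monotone lattice paths. Hence

$$\text{there are at most }16^{q^{d-1}}\text{ different $q$-patterns.} \tag{4}$$

(a) This is the usual chaining argument; compare [8]. Let $U_j$ be the union of the dyadic cubes of side $2^{-j}$ contained in $U$. Choose $J$ with $n^{1/d}\le2^J<2n^{1/d}$. Split $U$ into $U_0$, the sets $U_j\setminus U_{j-1}$ for $1\le j\le J$, and a remainder contained in the mixed cubes of level $J$.

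The $j$th difference has probability at most $C2^{-j}$ and ranges over at most $\exp(C2^{j(d-1)})$ sets. The same bounds, with $j=J$, hold for the union of the mixed cubes.

For at most $e^H$ sets of probability at most $p$, where $H\ge1$, Bernstein's inequality bounds the expected largest signed sum by $C(\sqrt{npH}+H)$ and the expected largest count by $C(np+H)$. Therefore

$$\mathcal R(\mathcal U)\le C\sum_{j=0}^J\Big(\sqrt{n2^{j(d-2)}}+2^{j(d-1)}\Big)+Cn2^{-J}\le Cn^{1-1/d}.$$

(b) The squares contained in $U$ are fixed and contribute mean zero. Consider one of the at most $2q$ mixed squares, say $Q$. Since $B'/q^2\le1$, we can independently move points from outside $Q$ into $Q$ so that the density on $Q$ becomes exactly $B'$. By Jensen's inequality over their signs, the added points do not decrease the expected supremum on $Q$.

The contribution of $Q$ is thus at most $E\psi(N)$, where $N$ is binomial with mean at most $\mu=n/k^2$. By (3), $\psi(N)\le C\omega(\mu)(1+N/\mu)$. Summing over the mixed squares proves (b). Q.E.D.

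### Proof of Theorem 1

The tail bound follows from the expectation bound by bounded differences. For the latter, we may assume that $k^d\le n$ and that $n$ exceeds a suitable constant. We may also delete repeated prototypes. Put $T=n^3$ and $D=\{x:|x|\le\sqrt m\}$. To *round* a number or vector means to round each coordinate down to a multiple of $1/(2mT^3)$.

*Step 1: two prototypes.* For $a\ne b$, put $\rho=|b-a|$, $v=(b-a)/\rho$ and

$$h(x)=\frac{F(x-a)-F(x-b)}{\rho}=\int_0^1\langle\nabla F(x-a-s\rho v),v\rangle\,ds. \tag{5}$$

Then $x$ is closer to $a$ than to $b$ exactly when $h(x)<0$. By (1),

$$|\nabla h|\le\Lambda,\qquad \langle\nabla h,v\rangle\ge1/\Lambda. \tag{6}$$

There are four cases. In the last three, we assume $|h(0)|\le\Lambda\sqrt m$.

**(O)** $|h(0)|>\Lambda\sqrt m$. Then $h$ has constant nonzero sign on $D$.

**(A)** $\rho>T$. By (1), $|\nabla h(x)-\nabla h(0)|\le2\Lambda|x|/T$. Let $\tilde h$ be the affine function obtained by rounding $h(0)$ and $\nabla h(0)$.

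**(B)** $\rho\le T$ and $|a|\le T^2$. Let $\tilde h$ be the integral in (5) with $a,\rho,v$ rounded. Since $|\nabla F(w)|\le\Lambda|w|$, that integral is $CT^2$-Lipschitz in these parameters over the relevant range, for $x\in D$.

**(C)** $\rho\le T$ and $|a|>T^2$. Euler's identity $\langle\nabla F(w),w\rangle=2F(w)$ gives

$$\langle\nabla h(x),x-a\rangle=2h(x)-\langle\nabla F(x-b),v\rangle.$$

By (5), the last inner product differs from $h(x)$ by at most $\Lambda\rho$. Hence, on $D$,

$$|\langle\nabla h(x),a\rangle|\le\Lambda|x|+|h(x)|+\Lambda\rho\le CT.$$

Round $a/|a|$ and normalize the result to a unit vector $u$. Then

$$|\langle\nabla h(x),u\rangle|\le C/T,\qquad x\in D. \tag{7}$$

Let $P$ be the orthogonal projection onto $u^\perp$, and put $\tilde h(x)=h(Px)$. For $x\in D$, the segment from $x$ to $Px$ lies in $D$.

In each of (A), (B) and (C), we have $|h-\tilde h|\le C_1/T$ on $D$ for some constant $C_1$. Put $G=\{x\in D:\tilde h(x)<-C_1/T\}$. In case (O), put $G=D\cap\{h<0\}$. In all four cases,

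$$D\cap\{h<-2C_1/T\}\subset G\subset\{h<0\}. \tag{8}$$

*Step 2: types.* Apply Step 1 to each ordered pair $(a,b)=(Y_i,Y_j)$, obtaining $h_{ij}$, $v_{ij}$ and $G_{ij}$. The *type* of a rule records the number of prototypes, their states, the case of each pair, the sign in case (O), and all the rounded quantities. It determines $G_{ij}$ except in case (C). There it determines the vector $u_i$ and the projection $P_i$, which do not depend on $j$.

Regard $Y_i$, $F(-Y_i)$ and $\nabla F(-Y_i)$ as at most $(2m+1)k$ free real variables. Apart from the number of prototypes and their states, the type is determined by comparing each of $Ck^2$ quantities with at most $n^C$ fixed numbers. Each quantity has the form $p_1/\sqrt{p_2}$, where $p_1,p_2$ are polynomials of degree at most two in these variables and $p_2>0$ whenever the quantity is used. Its comparison with a number $t$ is determined by the signs of $p_1$ and $p_1^2-t^2p_2$. The sign-pattern bound shows that there are at most $\exp(Ck\log n)$ types.

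*Step 3: cells.* Put $W_i=D\cap\bigcap_{j\ne i}G_{ij}$. By (8), $W_i$ lies in the cell of $Y_i$, and a point of $D$ outside every $W_i$ satisfies $|h_{ij}|\le2C_1/T$ for some pair. Integrating along $v_{ij}$ and using (6), we get

$$P\Big\{X\notin\bigcup_iW_i\Big\}\le Ck^2/T\le C/n. \tag{9}$$

By compactness, there is a finite list of bases of $\mathbb R^d$, depending only on $m$ and $\Lambda$, such that every ball of radius $1/(2\Lambda^2)$ centered in the closed unit ball contains all the vectors of one basis. Identify $u_i^\perp$ with $\mathbb R^d$ by an isometry that depends only on $u_i$.

Suppose that $(i,j)$ is in case (C). By (6) and (7), on $D$,

$$\langle\nabla h_{ij},P_iv_{ij}\rangle\ge1/\Lambda-C/T\ge1/(2\Lambda).$$

Choose a listed basis $\beta$ whose vectors are within $1/(2\Lambda^2)$ of $-P_iv_{ij}$. The derivative of $h_{ij}$ along each of these vectors is nonpositive on $D$. So, on the convex set $D\cap u_i^\perp$, the function $h_{ij}$ is nonincreasing for the coordinatewise order of $\beta$.

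Let $S_{i\beta}x$ be the coordinate vector of $P_ix$ in the basis $\beta$, followed by a fixed positive scaling and translation that make $S_{i\beta}D\subset[0,1)^d$. Then $G_{ij}$ is the inverse image in $D$ of an upper layer. Also, $S_{i\beta}X$ has a density bounded by a constant $B'$.

Intersections of upper layers are upper layers. Grouping the indices $j$ by their bases therefore gives

$$W_i=A_i\cap\bigcap_\beta S_{i\beta}^{-1}(U_{i\beta}). \tag{10}$$

Here the $U_{i\beta}$ are upper layers, there are at most $C$ of them for each $i$, and the type determines $A_i$ and the maps $S_{i\beta}$. If no pair $(i,j)$ is in case (C), then simply $W_i=A_i$.

*Step 4: the expectation.* Let $\nu$ be the law of $(X,\theta)$ and let $\nu_n$ be the empirical measure. To each rule associate the two sets

$$\bigcup_iW_i\times\{\xi_i\}^c,\qquad \bigcup_iW_i\times\{\xi_i\}. \tag{11}$$

They lie in the sets of incorrect and correct decisions, respectively, and by (9) they omit probability at most $C/n$. So $L(g)-\hat L(g)$ is at most $C/n$ plus the value of $\nu-\nu_n$ on the first set. The same holds for $\hat L(g)-L(g)$ and the second set. Symmetrization gives

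$$E\Delta_{n,k}\le\frac Cn+\frac2nE\sup_A\sum_l\sigma_lI_A(X_l,\theta_l), \tag{12}$$

where $A$ ranges over all the sets (11).

Refine the type by recording which of the two sets is used. If $d=2$, also record the $q$-pattern of every $U_{i\beta}$, with $q$ as in Lemma 1(b). By (4), the logarithm $H$ of the number of refined types is at most $Ck\log n$ when $d\ge3$. When $d=2$,

$$H\le C(k\log n+k^2)\le Ck^2\log(en/k^2).$$

In both cases $\sqrt{H/n}\le Cr_{n,k}$.

For a refined type $\pi$, let $Z_\pi$ be the supremum of the signed sum in (12) as the $U_{i\beta}$ in (10) range over all upper layers, subject to the recorded patterns when $d=2$. Changing one triple $(X_l,\theta_l,\sigma_l)$ changes $Z_\pi$ by at most $2$. The exponential form of the bounded-difference inequality gives

$$E\max_\pi Z_\pi\le\max_\pi EZ_\pi+\sqrt{2nH}.$$

We have $I_{A\cap A'}=(I_A+I_{A'}-1)_+$ and $I_{A\cup A'}=\min\{1,I_A+I_{A'}\}$. By contraction, the expected supremum over intersections or unions from two families is at most the sum of their separate expected suprema. A fixed set contributes zero. Thus $EZ_\pi$ is at most a sum of $Ck$ terms covered by Lemma 1, and so $EZ_\pi\le Cnr_{n,k}$. Substitution in (12) completes the proof. Q.E.D.

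### Proof of Theorem 2

Write $x=(y,z)\in\mathbb R^d\times\mathbb R$. Fix a small $\eta=\eta(m,\Lambda)\in(0,1)$. Let $\mathcal P$ be the set of $C^1$ functions on $\mathbb R^d$ that vanish outside $[0,1]^d$ and have an $\eta$-Lipschitz gradient. These functions and their gradients are bounded by $\eta$.

*Step 1: the norm.* By separability, there is a sequence $\phi_1,\phi_2,\dots$ in $\mathcal P$ such that each member of $\mathcal P$ is the $C^1$ limit of a subsequence. With $\mathbf 1=(1,\dots,1)$, put

$$\Phi(p)=\sum_{i\ge1}4^{-i}\phi_i(2^ip-\mathbf 1).$$

The series converges in $C^1$. Its terms are supported in the cubes $[2^{-i},2^{1-i}]^d$, which have disjoint interiors. Hence $\Phi\in\mathcal P$. Define

$$F(y,z)=\tfrac12(|y|^2+z^2)+z^2\Phi(y/z),$$

where the last term is zero for $z=0$. That term vanishes when $|y|>\sqrt d\,|z|$, and its gradient is continuous everywhere and locally Lipschitz away from the origin. With $p=y/z$, the blocks of its Hessian are, almost everywhere,

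$$\nabla^2\Phi,\qquad \nabla\Phi-(\nabla^2\Phi)p,\qquad 2\Phi-2\langle p,\nabla\Phi\rangle+\langle p,(\nabla^2\Phi)p\rangle.$$

Its gradient is therefore $C\eta$-Lipschitz. If $C\eta\le1-1/\Lambda$, then (1) holds. Since $F$ is also even and homogeneous of degree two, $\sqrt{2F}$ is a norm in $\mathcal N(\Lambda)$. It does not depend on $n$ or $k$.

*Step 2: rules available in this norm.* Fix $\phi\in\mathcal P$ and thresholds $\gamma_1<\dots<\gamma_J$. Put

$$\tau(x)=y_d+\partial_d\phi(y),\qquad j(x)=\#\{j:\gamma_j<\tau(x)\}.$$

We claim that, for every $\delta>0$, there are prototypes $Y_0,\dots,Y_J$ such that $Y_{j(x)}$ is the unique nearest prototype to every $x\in[0,1]^m$ with $\min_j|\tau(x)-\gamma_j|\ge\delta$.

Let $R=2^i$ and $a=-(\mathbf 1,R)$. Uniformly on $[0,1]^m$, we have $(y+\mathbf 1)/(z+R)=(y+\mathbf 1)/R+O(R^{-2})$. At this point, $\Phi=O(R^{-2})$ and $\nabla\Phi=R^{-1}\nabla\phi_i(y)+O(R^{-2})$. Consequently,

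$$\partial_dF(x-a)=1+y_d+\partial_d\phi_i(y)+O(1/R),\qquad \partial_mF(x-a)=R+O(1).$$

Let $e_1,\dots,e_m$ be the standard basis, and set

$$b_j=\gamma_1+\dots+\gamma_j,\qquad Y_j=a+\epsilon\Big(je_d-\frac{b_j+j}{R}e_m\Big),\qquad 0\le j\le J.$$

Let $\epsilon\downarrow0$, and let $i\to\infty$ along a subsequence with $\phi_i\to\phi$. By (1),

$$\frac{F(x-a)-F(x-Y_j)}{\epsilon}\longrightarrow j\tau(x)-b_j$$

uniformly on $[0,1]^m$. The successive differences of the right side are $\tau(x)-\gamma_j$. For the points in the claim, it is therefore maximized at $j(x)$ with a gap of at least $\delta$. This proves the claim.

*Step 3: prescribing a boundary.* Write $y=(s,t)\in\mathbb R^{d-1}\times\mathbb R$, and let $Q=(-\frac12,\frac12)^d$. For a small $\lambda\in(0,1]$, let $\mathcal F$ be the class of $\lambda$-Lipschitz functions $f(s)$ that vanish for $|s|\ge\frac14$. They satisfy

$$|f(s)|\le f_0(s):=\lambda(\tfrac14-|s|)_+.$$

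For $f\in\mathcal F$, prescribe the value $-f(s)^2/2$ and the gradient $(0,-f(s))$ at each point $(s,f(s))$ of its graph. Prescribe zero value and gradient outside $Q$.

These data satisfy Whitney's conditions with $b=C\lambda$. For two graph points, the gradients differ by $|f(s)-f(s')|$, and the Taylor remainder is $-(f(s)-f(s'))^2/2$. For a graph point and a point outside $Q$, either all the data vanish, or the points are at least $1/4$ apart and the data are bounded by $\lambda$.

Choose $\lambda=\lambda(m,\Lambda)$ so that the extension $\phi_f$ has an $\eta$-Lipschitz gradient. Then $t+\partial_t\phi_f(s,t)$ is strictly increasing in $t$, equals $\pm\frac12$ at $t=\pm\frac12$, and vanishes at $t=f(s)$.

Now fix an integer $q\ge1$, and put $J=\min\{k-1,q\}$ and $\gamma_j=(j-\frac12)/q$. In the grid of side $1/q$ on $[0,1]^d$, there are $Jq^{d-1}$ cubes whose center $w$ has its last coordinate among $\gamma_1,\dots,\gamma_J$. Choose any $f_w\in\mathcal F$ for each of them, and apply Step 2 to

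$$\phi(y)=\sum_wq^{-2}\phi_{f_w}(q(y-w))\in\mathcal P.$$

In a cube with $w_d=\gamma_j$, use the local coordinates $(s,t)=q(y-w)$. There $j(x)=j$ if $t>f_w(s)$, and $j(x)=j-1$ if $t<f_w(s)$.

Give the indices $0,\dots,J$ the states $1$ and $2$ alternately, and call the resulting function of $x$ an *ideal rule*. By Step 2, it agrees with a $k$-prototype rule on any given finite subset of $[0,1]^m$ that avoids the graphs. It also agrees with a $k$-prototype rule outside a set of arbitrarily small probability.

The *core* of a grid cube is the set of $x$ whose local coordinates satisfy $|t|<f_0(s)$. It has probability $\kappa q^{-d}$, where $\kappa\in(0,1)$ depends only on $m$ and $\Lambda$. Apart from a null set, the choice of $f_w$ affects the ideal rule only in its own core.

*Step 4: proof of (a).* Every rule has $L(g)\ge\frac12$. For an observation in a core, let $\sigma_l=1$ if $\theta_l$ is the state used above the graph, and let $\sigma_l=-1$ otherwise. Given the $X_l$, these are independent fair signs.

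Let $U_w$ be the set of observations in the core that we place above the graph of $f_w$. Such a choice classifies $\sum_{l\in U_w}\sigma_l$ more observations correctly than placing them all below. If all core observations are placed below, the expected resubstitution estimate is $\frac12$. Therefore the minimizing procedure satisfies

$$nE(L_n-\hat L_n)\ge\sum_wE\sum_{l\in U_w}\sigma_l. \tag{13}$$

First take $q=\lceil n^{1/d}\rceil$. A core is occupied with probability at least $1-\exp(-\kappa2^{-d})$. The choices $f_w=\pm f_0$ place none or all of its observations above the graph. Given that the core is occupied, the better choice contributes at least $\frac12$ in expectation. Hence

$$E(L_n-\hat L_n)\ge cJq^{d-1}/n\ge cJ/q\ge c\min\{1,kn^{-1/d}\}.$$

This proves (a) unless $d=2$ and $k^2\le n$.

In that case take $q=k$, so that there are $k(k-1)$ cores. In the coordinates $(t+\lambda s,t-\lambda s)$, each core projects onto a square, and its observations are uniform on that square. Let $U_w$ be the trace of any upper layer on these observations. For small $\epsilon>0$, put

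$$f_w(s)=\min\Big\{f_0(s),\ \min_{l\in U_w}(t_l+\lambda|s-s_l|)-\epsilon\Big\},$$

where an empty minimum is $+\infty$.

For $|s|\ge\frac14$, we have $t_l+\lambda|s-s_l|\ge t_l+f_0(s_l)>0$. So $f_w\in\mathcal F$ when $\epsilon$ is small. The observations in $U_w$ lie strictly above its graph. Any other observation $(s,t)$ in the core satisfies $t<t_l+\lambda|s-s_l|$ for every $l\in U_w$, since otherwise it would belong to the upper layer. It therefore lies strictly below the graph when $\epsilon$ is small.

Each term of (13) can thus be made equal to $E\psi(N)$, where $N$ is binomial with mean $\kappa\mu$ and $\mu=n/k^2\ge1$. The Paley–Zygmund inequality gives $P\{N>\kappa\mu/2\}\ge\kappa/8$. On this event $N\ge1$ and $\omega(N)\ge\kappa\omega(\mu)/2$. By (3),

$$E(L_n-\hat L_n)\ge ck(k-1)\,\omega(n/k^2)/n\ge cr_{n,k}.$$

*Step 5: proof of (b).* Take $q=\lceil n^{1/d}\rceil$, choose $f_w=\pm f_0$ by independent fair coins, and let the resulting ideal rule determine $\theta$. The probability that $X$ falls in a core containing no observation is

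$$Jq^{d-1}\kappa q^{-d}(1-\kappa q^{-d})^n\ge\kappa(1-\kappa)J/q.$$

On this event, any procedure errs with conditional probability at least $\frac12$. So some ideal rule gives $EL_n\ge\kappa(1-\kappa)J/(2q)$. Replace it by a $k$-prototype rule that differs from it with probability at most $\epsilon$. This changes $EL_n$ by at most $(n+1)\epsilon$, and a small $\epsilon$ gives (b). Q.E.D.

### Proof of Theorem 3

A *task* consists of an integer $M$, a rational linear form $s$, rational numbers $s_1,\dots,s_n$, and closed Euclidean balls $D_1,\dots,D_n$ with rational centers and radii and with states $j_1,\dots,j_n\in\{1,\dots,M\}$. We require that

$$|s(x)-s_l|<|s(x)-s_i|\qquad\text{for }x\in D_l,\ i\ne l.$$

There are countably many tasks. Every finite labeled set is covered by one: choose $s$ injective on the set, choose $s_l$ near $s(x_l)$, and take small balls containing the points.

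A norm *solves* a task if there are $Y_1,\dots,Y_M$ such that $Y_{j_l}$ is the unique nearest prototype throughout $D_l$, for each $l$. By compactness, the norms that solve a given task form an open set. By Baire's theorem, it suffices to show that this set is dense.

Fix a norm $N$ and $\delta>0$. Choose $u$ with $N(u)=1$ and $s(u)=0$, and a linear form $\ell$ with $\ell(u)=1$ and $|\ell|\le N$. Since $m\ge3$, there is $v\ne0$ with $s(v)=\ell(v)=0$. Choose a linear form $t$ with $t(u)=0$ and $t(v)=1$. Put

$$p_l(x)=A(2s_ls(x)-s_l^2)+j_lt(x).$$

For large $A$, the function $p_l$ strictly exceeds every other $p_i$ on $D_l$. For $R\ge1$, define

$$\ell_l=(1+\delta)\ell+\gamma\big(2As_ls-As_l^2\ell/R+j_lt\big),\qquad N'=\max\{N,|\ell_1|,\dots,|\ell_n|\}.$$

Fix $\gamma>0$ so small that the norm $N'$ satisfies $N\le N'\le(1+2\delta)N$ for every $R\ge1$. Uniformly for $x$ in the balls,

$$\ell_i(x+Ru)=(1+\delta)(R+\ell(x))+\gamma p_i(x)+O(1/R),\qquad N(x+Ru)\le R+N(x).$$

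For large $R$, it follows that $N'=\ell_l$ on a neighborhood of $D_l+Ru$. Set

$$Y_j=-Ru+\epsilon\Big(jv-\frac{\gamma j^2}{2(1+\delta)}u\Big),\qquad 1\le j\le M.$$

For small $\epsilon>0$ and $x\in D_l$,

$$N'(x-Y_j)=\ell_l(x+Ru)+\frac{\epsilon\gamma}{2}\Big((j-j_l)^2-j_l^2+O(1/R)\Big).$$

When $R$ is large, the unique minimum is at $j=j_l$. Hence $N'$ solves the task. Q.E.D.

### Proof of (2)

Steps 1–3 of the proof of Theorem 1, and inequality (12), require only that $m\ge2$, that $k\le n$, and that $n$ be large.

If $m=2$, the upper layers in (10) are intervals with right endpoint $1$. The sets (11) of a given type then have at most $(n+1)^{Ck}$ traces on the sample.

If $F$ is $C^3$ away from the origin, its third derivatives are homogeneous of degree $-1$. In case (C), differentiating (5) twice gives $|\nabla^2h|\le C'/T^2$ on $D$. This case can then be treated like case (A), so the type determines the sets (11).

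In both situations there are at most $\exp(Ck\log n)$ traces in all. The maximal inequality for finitely many signed sums, applied in (12), gives (2). Q.E.D.
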